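# On quasiconvexity and pseudoconvexity along prescribed directions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many arguments in optimization use convexity only along some lines. Block coordinate methods move a few variables at a time, and the calculus of variations moves a matrix in rank-one directions. For convexity this requires no new second order theory, since $f$ is convex on the lines parallel to $p$ exactly when $p^\top\nabla^2f(x)p\ge0$ everywhere.

The situation is different for the pseudoconvex functions of Mangasarian [14]. Throughout, $C\subset\mathbb R^n$ is open and convex, and $n\ge2$. For $f\in C^2(C)$ write $\partial_pf=\nabla f^\top p$ and $\partial_p^2f=p^\top\nabla^2f\,p$, and consider the conditions

$$(S)\qquad \text{every stationary point of } f \text{ is a local minimum point},$$

$$(K_p)\qquad x\in C,\ \partial_pf(x)=0\ \text{ implies }\ \partial_p^2f(x)\ge0 .$$

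At a nonstationary point, Katzner's condition $(K_p)$ [11], imposed for all $p$, says that the quasi-Hessian is positive semidefinite [13, Theorem 5.1]. Komlósi [13, Theorem 7.2] showed that $f$ is pseudoconvex if and only if $(S)$ and all the conditions $(K_p)$ hold; see also [6, 7]. He concluded that the quasi-Hessian is to pseudoconvexity what the Hessian is to convexity.

Later work has weakened the smoothness assumption [1, 12], but it still uses all directions. The test does not work one direction at a time: $x_2-x_1^4$ has no stationary point and satisfies $(K_{e_1})$, yet it has a strict maximum on every line parallel to $e_1$.

**Definition 1.1.** The function $f$ is *quasiconvex along* $p\neq0$ if

$$(QCX_p)\qquad x,y\in C,\ y-x\in\mathbb Rp,\ z\in[x,y]\ \text{ implies }\ f(z)\le\max\{f(x),f(y)\}.$$

It is *pseudoconvex along* $p$ if

$$(PCX_p)\qquad x,y\in C,\ y-x\in\mathbb Rp,\ f(y)<f(x)\ \text{ implies }\ \nabla f(x)^\top(y-x)<0 .$$

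One always has $(PCX_p)\Rightarrow(QCX_p)\Rightarrow(K_p)$.

A *set of directions* is a nonempty set $D\subset\mathbb R^n\setminus\{0\}$ that is invariant under multiplication by nonzero scalars. Closedness is understood in $\mathbb R^n\setminus\{0\}$. Length, Hausdorff measure and dimension refer to the unit vectors of $D$. A *portion* of $D$ is a relatively open subset that is itself a set of directions.

**Definition 1.2.** A set of directions $D$ is *adequate* if every $C^2$ function on an open convex set that satisfies $(S)$, and $(K_q)$ for all $q\in D$, is quasiconvex along every $p\in D$. It is *strongly adequate* if every such function is pseudoconvex along every $p\in D$.

Our purpose is to find how far the set of directions in the quasi-Hessian test can be reduced. We prove the following.

- **One curve is enough.** A locally connected set is adequate if none of its portions lies in a hyperplane. This covers the moment curve, although a tangent hyperplane contains at most $n-1$ of its directions. If the set has no local supporting hyperplane, as is the case for rank-one matrices, it is strongly adequate. Both conditions are necessary when the property is required of every portion (Theorem 4.2).
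- **Length zero is not enough.** For every closed set of length zero, some $C^2$ function without stationary points passes the test and is quasiconvex along none of its directions (Theorem 5.2).
- **Without connectedness, smoothness matters.** For a $C^k$ function satisfying $(S)$, $k\ge2$, the directions that satisfy $(K_p)$ but not $(QCX_p)$ have dimension at most $n-2+1/(k-1)$. This bound is attained (Theorem 5.3).
- **For finite unions of polyhedral cones there is an exact finite criterion** (Theorem 6.1). In particular, a family of coordinate blocks is adequate exactly when every two variables share a block.

We do not obtain a description of all adequate sets for $n\ge3$.

## 2. A local consequence of the Katzner condition

The main argument needs no differentiability, so we first extend the test in the manner of [1].

**Definition 2.1.** An upper semicontinuous function $f:C\to\mathbb R$ satisfies $(K_q)$ if $\partial_q\varphi(x)=0$ implies $\partial_q^2\varphi(x)\ge0$ whenever $\varphi$ is $C^2$ near $x$ and $f-\varphi$ has a local maximum at $x$.

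For $f\in C^2$ this is the earlier condition. Indeed, one may take $\varphi=f$, and for any admissible $\varphi$ we have $\nabla\varphi(x)=\nabla f(x)$ and $\partial_q^2\varphi(x)\ge\partial_q^2f(x)$.

In this section and the next, $f$ is upper semicontinuous and satisfies $(K_q)$ for all $q\in D$. Given a linear subspace $L$, we denote by $\pi$ the orthogonal projection onto $L^\perp$.

**Definition 2.2.** Let $\xi\in L^\perp$. A vector $v\in L\cap D$ is *$(L,\xi)$-accessible* if there are connected sets $\Gamma_j\subset D$ containing $v$, points $q_j\in\Gamma_j$ and a number $\gamma>0$ such that

$$\operatorname{diam}\Gamma_j\to0,\qquad \delta_j:=\sup_{q\in\Gamma_j}\|\pi q\|>0,\qquad \xi^\top q_j\ge\gamma\delta_j .$$

The next lemma shows that a maximum of $f$ on a translate of $L$ propagates along accessible vectors.

**Lemma 2.3.** *Let $U\subset C$ be open, $\xi\in L^\perp$ and $A\ge0$. Suppose that, for some $x_0\in\mathbb R^n$ and $m\in\mathbb R$,*

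$$(2.1)\qquad f(y)\le m+\xi^\top\pi(y-x_0)+A\|\pi(y-x_0)\|^2\quad\text{for all } y\in U .$$

*Put $Z=\{y\in U\cap(x_0+L):f(y)=m\}$. If $v$ is $(L,\xi)$-accessible, $x\in Z$, $s_0>0$ and $[x,x+s_0v]\subset U$, then $x+s_0v\in Z$.*

**Proof.** Suppose not. Then $f(x+s_0v)<m$. Write the points of $\mathbb R^n$ as

$$y=x+sv+u+z,\qquad s\in\mathbb R,\quad u\in L\cap v^\perp,\quad z\in L^\perp .$$

Choose $\rho>0$ and $m'<m$ such that the compact set

$$R=\{y:\ -\rho\le s\le s_0,\ \|u\|\le\rho,\ \|z\|\le\rho\}$$

lies in $U$, and $f<m'$ on its face $s=s_0$. With the data of Definition 2.2, fix $\varepsilon>0$ such that $\varepsilon e^{s_0}<\gamma$, and put

$$\psi(y)=\varepsilon\left(e^s-e^{s_0}\|u\|^2/\rho^2\right),\qquad \varphi_j(y)=m+\xi^\top z+(A+1)\|z\|^2-\delta_j\psi(y).$$

For $j\ge1$ let $y_j$, with coordinates $s_j,u_j,z_j$, maximize $f-\varphi_j$ on $R$. By (2.1),

$$\delta_j\varepsilon=(f-\varphi_j)(x)\le(f-\varphi_j)(y_j)\le-\|z_j\|^2+\delta_j\psi(y_j).$$

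Hence $\psi(y_j)\ge\varepsilon$, which gives $s_j\ge0$ and $\|u_j\|<\rho$. Since $\delta_j\to0$, we also obtain $z_j\to0$ and $f(y_j)\ge\varphi_j(y_j)\to m$. So for large $j$ we have $s_j<s_0$, and $y_j$ is an interior point of $R$.

Now $\partial_v\psi=\partial_v^2\psi=\varepsilon e^s$, the sets $\Gamma_j$ shrink to $v$, and $\|\pi q\|\le\delta_j$ on $\Gamma_j$. Therefore, uniformly for $q\in\Gamma_j$,

$$(2.2)\qquad \partial_q\varphi_j(y_j)=\xi^\top q-\delta_j\left(\varepsilon e^{s_j}+o(1)\right),$$

$$(2.3)\qquad \partial_q^2\varphi_j(y_j)=-\delta_j\left(\varepsilon e^{s_j}+o(1)\right).$$

For large $j$, the quantity (2.2) is negative at $q=v$ and positive at $q=q_j$. As $\Gamma_j$ is connected, it vanishes at some $q\in\Gamma_j$. For this $q$ the quantity (2.3) is negative, contrary to $(K_q)$. ■

**Remark 2.4.** The exponential barrier is modelled on the strong maximum principle of Hopf and on Bony's propagation of maxima [4]. Touching functions were applied to quasiconvexity by Barron, Goebel and Jensen [1]. Here the barrier is scaled by the distance $\delta_j$ of $\Gamma_j$ from $L$, which may be far smaller than the diameter of $\Gamma_j$.

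## 3. The shadow function

We shall use the following condition, which for differentiable functions follows from $(S)$:

$$(M)\qquad\text{every local maximum point of } f \text{ is also a local minimum point}.$$

Throughout this section, assume that $f$ satisfies $(M)$ and is **not** quasiconvex along $p$. After a translation, there are $a<0<b$ and $c$ with

$$\max\{f(ap),f(bp)\}<c<f(0).$$

Choose an open ball $B$ of $p^\perp$, centred at $0$, such that $\overline B+[a,b]p\subset C$ and $f<c$ on $\overline B+ap$ and on $\overline B+bp$.

**Definition 3.1.** The *shadow function* is

$$H(w)=\max\Big\{c,\ \max_{a\le t\le b}f(w+tp)\Big\},\qquad w\in B .$$

A vector $\xi\in p^\perp$ is a *supergradient* at $w_0\in B$ if, for some $A\ge0$ and all $w$ near $w_0$,

$$(3.1)\qquad H(w)\le H(w_0)+\xi^\top(w-w_0)+A\|w-w_0\|^2 .$$

The function $H$ is bounded and upper semicontinuous. If $H(w)>c$, we call the points $w+tp$, $a\le t\le b$, at which $f=H(w)$ the *peaks over $w$*. They form a nonempty compact subset of $w+(a,b)p$. A nonzero supergradient can occur only where $H>c$, since $H\ge c$ everywhere.

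The next lemma is a standard fact of proximal analysis (cf. [5]). We include its short proof.

**Lemma 3.2.** *Suppose that all supergradients at points of an open ball $B'\subset B$ are orthogonal to a subspace $L$. Then $H(w_0)=H(w_1)$ whenever $w_0,w_1\in B'$ and $w_1-w_0\in L$.*

**Proof.** Suppose $H(w_1)>H(w_0)$. Put $\tau=w_1-w_0$ and write $w=w_0+r\tau+u$ with $u\perp\tau$. Choose $r_1>1$ and $\rho,\eta>0$ such that the cylinder $0\le r\le r_1$, $\|u\|\le\rho$ lies in $B'$, and $H<H(w_1)-\eta$ on its base $r=0$.

For small $\varepsilon>0$ and large $A$, comparison with $w_1$ shows that

$$H(w)-\frac{\varepsilon}{r_1-r}-A\|u\|^2\qquad(r<r_1)$$

attains its maximum over the cylinder at an interior point. There $H$ has a supergradient $\xi$ with $\xi^\top\tau=\varepsilon/(r_1-r)^2>0$, a contradiction. ■

**Proposition 3.3.**

*(i) The function $H$ has a nonzero supergradient at some point.*

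*(ii) Let $p\in L$, and let all supergradients at points of an open ball $B'\subset B$ be orthogonal to $L$. If $\xi\ne0$ is one of them, then neither $p$ nor $-p$ is a sum of $(L,\xi)$-accessible vectors.*

**Proof.** (i) Otherwise Lemma 3.2 gives $H\equiv H(0)>c$. The last peak over $0$ is then a local maximum point of $f$ but not a local minimum point, contrary to $(M)$.

(ii) Let $\xi$ be a supergradient at $w_0$, and let (3.1) hold on a ball $B''\subset B'$ centred at $w_0$. Put $U=B''+(a,b)p$. For $y=w+tp\in U$, Lemma 3.2 gives

$$f(y)\le H(w)=H\big(w_0+\pi(y-w_0)\big).$$

Hence (2.1) holds with $x_0=w_0$ and $m=H(w_0)>c$.

Let $x$ be the last peak over $w_0$, and suppose that $p=v_1+\dots+v_r$ with accessible vectors $v_i$. For small $s>0$, the polygon that starts at $x$ and has steps $sv_1,\dots,sv_r$ stays in $U$. Applying Lemma 2.3 to each step, we find that $x+sp$ is a peak over $w_0$. This contradicts the choice of $x$. For $-p$ use the first peak. ■

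For smooth functions we need two more properties of the peaks.

**Lemma 3.4.** *Let $f\in C^2(C)$, and let $\xi\ne0$ be a supergradient at $w_0$.*

*(i) As $w\to w_0$, the gradients of $f$ at the peaks over $w$ tend to $\xi$, and so do the supergradients at $w$.*

*(ii) If $(K_p)$ holds, then over every $w$ near $w_0$ there is a peak $x$ with*

$$(3.2)\qquad\nabla f(x)\ne0,\qquad\partial_pf(x)=0,\qquad\nabla^2f(x)p=0 .$$

**Proof.** Now $H$ is continuous, so $H>c$ near $w_0$. Let $\xi'$ be a supergradient at such a point $w'$, and let $\Pi$ be the orthogonal projection onto $p^\perp$. For some $A$, the function

$$(3.3)\qquad y\mapsto\xi'^\top y+A\|\Pi y-w'\|^2-f(y)$$

has a local minimum at every peak $x$ over $w'$. In particular $\nabla f(x)=\xi'$. Since peaks over $w$ accumulate only at peaks over $w_0$ as $w\to w_0$, statement (i) follows.

The Hessian $2A\Pi-\nabla^2f(x)$ of (3.3) is positive semidefinite. Its quadratic form takes the value $-\partial_p^2f(x)$ at $p$, and this is nonpositive by $(K_p)$. So $p$ lies in its kernel, that is, $\nabla^2f(x)p=0$.

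The points $w'$ that have a supergradient are dense, as one sees by maximizing $H(w')-A\|w'-w\|^2$ for large $A$. Passing to a limit and using (i), we obtain (ii). ■

## 4. Conditions ensuring the adequacy of a set of directions

**Theorem 4.1.** *Let $f:C\to\mathbb R$ be upper semicontinuous and satisfy $(M)$, and $(K_q)$ for all $q\in D$. Suppose that $p$ belongs to connected subsets of $D$ of arbitrarily small diameter, each of which spans $\mathbb R^n$. Then $f$ is quasiconvex along $p$.*

**Proof.** Suppose not, and form the shadow function. Let $L$ be the orthogonal complement of the set of all its supergradients. Then $p\in L$, and $L\ne\mathbb R^n$ by Proposition 3.3(i).

Let $\Gamma_j\subset D$ be connected spanning sets that contain $p$ and have diameters tending to $0$. Since they span, $\delta_j=\sup_{q\in\Gamma_j}\|\pi q\|$ is positive. Choose $q_j\in\Gamma_j$ with $\|\pi q_j\|\ge\delta_j/2$. Along a subsequence, $\pi q_j/\delta_j$ tends to a nonzero vector $\tau\in L^\perp$.

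The supergradients span $L^\perp$, so one of them, say $\xi$, satisfies $\xi^\top\tau\ne0$. If $\xi^\top\tau>0$, then $p$ is $(L,\xi)$-accessible. If $\xi^\top\tau<0$, the sets $-\Gamma_j$ show that $-p$ is accessible. Both cases contradict Proposition 3.3(ii). ■

We can now decide when the test is valid on every portion of $D$. Consider the following conditions.

- (A1) Every portion of $D$ is adequate.
- (A2) No portion of $D$ lies in a hyperplane.
- (B1) Every portion of $D$ is strongly adequate.
- (B2) There are no $p\in D$ and $\xi\ne0$ such that $\xi^\top q\ge\xi^\top p=0$ for all $q\in D$ near $p$.

**Theorem 4.2.** *If $D$ is locally connected, then (A1)$\Leftrightarrow$(A2) and (B1)$\Leftrightarrow$(B2). If only real analytic functions are admitted in Definition 1.2, both equivalences hold for every set of directions.*

**Proof.** (A1)$\Rightarrow$(A2): Suppose that a portion containing $p$ is orthogonal to $\xi\neq0$. The function $f(x)=\xi^\top x-(p^\top x)^4$ has no stationary point. For $q$ in the portion, $\partial_qf(x)=0$ forces $(p^\top x)(p^\top q)=0$, and then $\partial_q^2f(x)=0$. But $f$ is not quasiconvex along $p$.

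(A2)$\Rightarrow$(A1): Every neighborhood in $D$ of a point $p\in D$ spans $\mathbb R^n$. So for locally connected $D$, Theorem 4.1 applies to each portion.

Now let $D$ be arbitrary, and let $f$ be analytic and satisfy $(S)$ and the test on a portion containing $p$. Any segment in $C$ lies in an open ellipsoid $U$ with $\overline U\subset C$. The unit vectors $q$ for which $(K_q)$ fails on $U$ form the projection of a bounded semianalytic set, hence a subanalytic set. The complement of a subanalytic set is subanalytic, and subanalytic sets are locally connected [3, Section 3]. Thus the set of all directions that pass the test on $U$ is locally connected. It contains our portion, so Theorem 4.1 applies to it at $p$.

(B1)$\Rightarrow$(B2): Suppose that $p$ and $\xi$ violate (B2). The function $f(x)=\xi^\top x+(p^\top x)^3$ has no stationary point. For $q\in D$ near $p$, the derivative

$$\partial_qf(x)=\xi^\top q+3(p^\top x)^2\,p^\top q$$

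can vanish only where $p^\top x=0$, and there $\partial_q^2f(x)=0$. But $f$ is not pseudoconvex along $p$.

(B2)$\Rightarrow$(B1): Let $f$ satisfy $(S)$ and the test on a portion $D'$. As (B2) implies (A2), $f$ is quasiconvex along all of $D'$. Suppose that $y-x\in D'$, $f(y)<f(x)$ and $\nabla f(x)^\top(y-x)\ge0$. Then $f\le f(x)$ on $[x,y]$. Let $x'$ be the point of this segment nearest to $y$ with $f(x')=f(x)$, and put $p=y-x'$. Whether or not $x'=x$, we have $\partial_pf(x')=0$.

For $q\in D$ near $p$ we have $q\in D'$ and $f(x'+q)<f(x')$, so $\partial_qf(x')\le0$ by quasiconvexity. Hence $\nabla f(x')=0$ by (B2). By $(S)$, $x'$ is a local minimum point, although $f<f(x')$ on $(x',y]$. This is a contradiction. ■

**Example 4.3.** The nonzero multiples of the vectors $(1,t,\dots,t^{n-1})$, $0\le t\le1$, satisfy (A2), since any $n$ of these vectors are independent. They form a closed adequate set of finite length.

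The rank-one matrices of a given size form a manifold that satisfies (B2). Indeed, the function $(a,b)\mapsto a^\top\xi b$ is harmonic, so it has a local minimum only if $\xi=0$. Under $(S)$, therefore, the Legendre–Hadamard inequality on the tangent rank-one matrices alone gives pseudoconvexity on all rank-one lines.

**Example 4.4.** It is essential that we deal with gradients. A $C^1$ map $F:C\to\mathbb R^n$ without zeros is pseudomonotone if $q^\top F(x)=0$ implies $q^\top F'(x)q\ge0$ for all $x$ and $q$ [8]. This criterion cannot be restricted to the moment curve. In $\mathbb R^4$ take

$$F(x)=(-x_1^3,\,3x_1^2,\,-3x_1,\,1),\qquad q=(1,t,t^2,t^3).$$

Then $q^\top F=(t-x_1)^3$ and $q^\top F'q=-3(t-x_1)^2$, so the test is satisfied. Yet $q^\top F$ passes from positive to negative values on every line with direction $q$.

**Remark 4.5.** When $D$ consists of all directions and $f$ has no local maximum, Theorem 4.1 is due to Barron, Goebel and Jensen [1]. The closest result known to us for a thin set of directions concerns the light cone. Hintz and Uhlmann [10] show that if a timelike boundary has nonnegative second fundamental form on null vectors, then light rays from the interior meet it transversally.

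## 5. Lower bounds for adequate sets

Our examples rest on a known construction of functions with prescribed critical values (cf. Bates and Norton [2]). We need it in a strictly monotone form.

**Lemma 5.1.** *Let $r\ge1$ be an integer, and let $N\subset\mathbb R$ be a nonempty compact null set whose bounded complementary intervals $I$ satisfy $\sum|I|^{1/r}<\infty$. Then there is an increasing $C^r$ bijection $\theta:\mathbb R\to\mathbb R$ with $\theta'=0$ on $\theta^{-1}(N)$.*

**Proof.** Choose numbers $a_I>0$ with finite sum $a$ such that $|I|/a_I^r\to0$ if there are infinitely many intervals. Let $t_I$ be the sum of the $a_{I'}$ over the intervals $I'$ to the left of $I$. The intervals $J_I=(t_I,t_I+a_I)$ are disjoint and fill $[0,a]$ up to a null set.

Let $\beta$ be smooth, positive on $(0,1)$, zero elsewhere, and of integral $1$. Put

$$\omega(t)=\sum_I\frac{|I|}{a_I}\,\beta\Big(\frac{t-t_I}{a_I}\Big)\ \text{ on }[0,a],\qquad \omega(t)=e^{-1/\operatorname{dist}(t,[0,a])}\ \text{ elsewhere}.$$

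The summands are nonzero on disjoint intervals and their $C^{r-1}$ norms tend to zero, so $\omega\in C^{r-1}$. Let $\theta(t)=\min N+\int_0^t\omega$. This is an increasing bijection, and it maps $J_I$ onto $I$ because $N$ is null. Hence $\omega(t)>0$ implies $\theta(t)\notin N$. ■

Given such a $\theta$, define

$$(5.1)\qquad f(x)=x_2-\int_0^{x_1}\theta(t)\,dt .$$

This function is $C^{r+1}$ on $\mathbb R^n$ and has no stationary point. If $q_1=1$, then

$$\partial_qf(x)=q_2-\theta(x_1),\qquad\partial_q^2f(x)=-\theta'(x_1).$$

So $f$ has a strict maximum on every line parallel to $q$, and yet it satisfies $(K_q)$ whenever $q_2\in N$.

**Theorem 5.2.** *Let $D$ be a closed set of directions of length zero. There is a function $f\in C^2(\mathbb R^n)$ without stationary points that satisfies $(K_q)$ for every $q\in D$ and is quasiconvex along no $q\in D$.*

**Proof.** If a subset of the unit sphere has diameter $d$, the unit vectors orthogonal to one of its points have spherical measure $O(d)$. Hence almost every hyperplane through the origin misses $D$. Choose coordinates in which $q_1\ne0$ on $D$.

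The set $N=\{q_2/q_1:q\in D\}$ is a Lipschitz image of a compact set of length zero, so it is compact and null. Lemma 5.1 applies with $r=1$, and (5.1) is the required function. ■

Together with Example 4.3, this shows that the least dimension of a closed adequate set is $1$, for every $n\geq 2$. We next determine how large a set of misleading directions can be.

**Theorem 5.3.** *Let $k\ge2$ be an integer and put $\alpha=n-2+1/(k-1)$.*

*(i) If $f\in C^k(C)$ satisfies $(S)$, the directions $p$ for which $(K_p)$ holds and $(QCX_p)$ fails have $\alpha$-dimensional Hausdorff measure zero.*

*(ii) There are a closed set $D$, all of whose portions have dimension $\alpha$, and a function $f\in C^k(\mathbb R^n)$ without stationary points, such that $(K_p)$ holds and $(QCX_p)$ fails for every $p\in D$.*

**Proof.** (i) For $y\in\mathbb Q^n$ put

$$h_y(x)=\nabla f(x)^\top(x-y),\qquad\Sigma_y=\{x\in C\setminus\{y\}:\ h_y(x)=0,\ \nabla h_y(x)\ne0\}.$$

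Then $\Sigma_y$ is a $C^{k-1}$ hypersurface. Let $R_y(x)=(x-y)/\|x-y\|$ be its radial projection to the unit sphere.

Let $p$ be a unit vector as in the statement. By Proposition 3.3(i) and Lemma 3.4(ii), every line in some open family of lines parallel to $p$ carries a point $x$ satisfying (3.2), and these points lie in a bounded set. We can therefore choose one of them in the form $x=y+tp$ with $y\in\mathbb Q^n$ and $t>0$. Then

$$h_y(x)=0,\qquad\nabla h_y(x)=\nabla f(x)+t\,\nabla^2f(x)p=\nabla f(x).$$

So $x\in\Sigma_y$, and $p$ is tangent to $\Sigma_y$ at $x$. Thus $p=R_y(x)$ is the image of a point at which $R_y$ has rank at most $n-2$.

Federer's theorem [9, 3.4.3] states that a $C^r$ map on an open subset of $\mathbb R^m$, $r\ge1$, sends the set where its rank is at most $\nu<m$ to a set of $(\nu+(m-\nu)/r)$-dimensional measure zero. Apply it in countably many charts of the hypersurfaces $\Sigma_y$, with $m=n-1$, $\nu=n-2$ and $r=k-1$.

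(ii) Put $r=k-1$. Let $N\subset[0,1]$ be the symmetric Cantor set whose $j$-th generation consists of $2^j$ intervals of length

$$\lambda_j=\big(2^j(j+1)^2\big)^{-r},\qquad j\ge0 .$$

It is null, and $\sum|I|^{1/r}\le\sum_j2^j\lambda_j^{1/r}<\infty$. Let $f$ be given by (5.1), and let $D$ consist of the nonzero multiples of $\{1\}\times N\times[0,1]^{n-2}$.

The natural measure on $N$ gives mass at most $3\cdot2^{-j}$ to an interval of length between $\lambda_{j+1}$ and $\lambda_j$. This is $O(\lambda_{j+1}^{\sigma})$ for every $\sigma<1/r$. The mass distribution principle, applied to the product with Lebesgue measure, shows that every portion of $D$ has dimension at least $\alpha$. Equality follows from (i). ■

The sets in (ii) satisfy (A2), because $\alpha>n-2$. So local connectedness, which Theorem 4.2 does not need for analytic functions, cannot be dropped for $C^k$ functions with any finite $k$. In the plane the results give a complete answer for closed sets.

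**Corollary 5.4.** *A closed set of directions in $\mathbb R^2$ is adequate if and only if each of its portions has positive length.*

**Proof.** The directions along which a continuous function is quasiconvex form a closed set. So sufficiency follows from Theorem 5.3(i) with $k=2$.

If some portion has length zero, choose coordinates in which it contains $e_1$. For small $\eta>0$, the set $N=\{\sigma\in[-\eta,\eta]:(1,\sigma)\in D\}$ is compact and null. On the strip $|\theta(x_1)|<\eta$, the function (5.1) satisfies $(K_q)$ for all $q\in D$ and is not quasiconvex along $e_1$. ■

## 6. Characterization of the adequate polyhedral sets

A set with a flat portion may still be adequate, because distant directions can help. For polyhedral sets this effect can be described exactly.

Let $G=-G$ be a finite set of nonzero vectors. Let $\mathcal K$ be a family of convex cones, each generated by a subset of $G$, such that $K\in\mathcal K$ implies $-K\in\mathcal K$. Let $D$ be their union with the origin removed. For $\xi\ne0$ put

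$$L_\xi=\operatorname{span}\{g\in G:\xi^\top g=0\},$$

$$P_\xi=\sum\{K\cap L_\xi:\ K\in\mathcal K,\ \xi^\top q>0\text{ for some }q\in K\},$$

where an empty sum is $\{0\}$. Both sets depend only on the signs of $\xi$ on $G$, so there are finitely many of them.

**Theorem 6.1.** *The set $D$ is adequate if and only if*

$$(6.1)\qquad D\cap L_\xi\subset P_\xi\cup(-P_\xi)\quad\text{for every }\xi\ne0 .$$

*If (6.1) fails, there is a counterexample of class $C^\infty$ without stationary points.*

**Proof.** Sufficiency: Let $f\in C^2(C)$ satisfy $(S)$ and the test on $D$, and suppose that it is not quasiconvex along $p\in D$. Among the nonzero supergradients of the shadow function choose one, say $\xi$ at $w_0$, that is orthogonal to as few elements of $G$ as possible.

By Lemma 3.4(i), the supergradients at points near $w_0$ are nonzero, and they are not orthogonal to any $g\in G$ with $\xi^\top g\ne0$. By minimality they are orthogonal to all other elements of $G$. So Proposition 3.3(ii) applies with $L=L_\xi+\mathbb Rp$.

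Suppose that $K\in\mathcal K$ contains a vector $q$ with $\xi^\top q>0$. Then the segments $\Gamma_j=[v,v+q/j]$ show that every nonzero $v\in K\cap L$ is $(L,\xi)$-accessible.

If $p\in L_\xi$, it follows from (6.1) that $p$ or $-p$ is a sum of accessible vectors. If $p\notin L_\xi$, then $\xi$ does not vanish on a cone $K\in\mathcal K$ containing $p$, so $p$ or $-p$ is itself accessible. Both cases contradict Proposition 3.3(ii).

Necessity: Let $p\in D\cap L_\xi$ be a unit vector with $\pm p\notin P_\xi$, and put $L=L_\xi$. The cone $P_\xi$ is polyhedral. By separation there are vectors $\ell_1,\ell_2$, nonpositive on $P_\xi$, with $\ell_1^\top p=1$ and $\ell_2^\top p=-1$.

Let $h(s)=e^{-1/s}$ for $s>0$ and $h(s)=0$ otherwise. For small $\varepsilon>0$ put $s_i(x)=\ell_i^\top x-\varepsilon$ and

$$f(x)=\xi^\top x+\|\pi x\|^2-h(s_1(x))-h(s_2(x)),$$

$$C=\{x:\ \|x\|<3\varepsilon,\ s_1(x)+s_2(x)<0\}.$$

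On $C$ the gradient of $f$ is close to $\xi$, so it does not vanish. The points $0$ and $\pm2\varepsilon p$ belong to $C$, and $f(\pm2\varepsilon p)<f(0)$. It remains to verify the test.

At a point of $C$ at most one $s_i$ is positive. If neither is, the Hessian is positive semidefinite. If $s_i>0$, then

$$\partial_qf=(\xi+2\pi x)^\top\pi q-h'(s_i)\,\ell_i^\top q,\qquad\partial_q^2f=2\|\pi q\|^2-h''(s_i)(\ell_i^\top q)^2 .$$

Since $h''(s_i)\to0$ uniformly as $\varepsilon\to0$, it suffices to find $A$, independent of $\varepsilon$, such that

$$(6.2)\qquad q\in K\in\mathcal K,\ \partial_qf(x)=0\quad\text{implies}\quad|\ell_i^\top q|\le A\|\pi q\| .$$

If $\xi$ vanishes on $K$, then $K\subset L$, and $\partial_qf(x)=0$ gives $\ell_i^\top q=0$.

Otherwise, replacing $(K,q)$ by $(-K,-q)$ if necessary, we may assume that $\xi$ takes a positive value on $K$. Then $\ell_i$ is nonpositive on $K\cap L$. By Farkas' lemma, $\ell_i$ is the sum of a vector that is nonpositive on $K$ and a vector of $L^\perp$. Hence $\ell_i^\top q\le A\|\pi q\|$ on $K$. There are two cases.

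- If $\xi$ also takes a negative value on $K$, the same argument for $-K$ completes (6.2).
- If $\xi$ is nonnegative on $K$, each generator $g$ of $K$ either lies in $L$ or has $\xi^\top g>0$. So $\xi^\top q\ge\kappa\|\pi q\|$ on $K$ for some $\kappa>0$. For $6\varepsilon<\kappa$, the equation $\partial_qf(x)=0$ then forces $\ell_i^\top q\ge0$, and (6.2) follows again. ■

Let $J_1,\dots,J_m$ be blocks of indices that cover $\{1,\dots,n\}$, and let $D$ be the set of nonzero vectors supported in one of the blocks.

**Corollary 6.2.** *This set $D$ is adequate if and only if every two indices lie in a common block.*

**Proof.** Take $G=\{\pm e_1,\dots,\pm e_n\}$, and let $\xi_j\ne0$. If $\xi_i=0$ and some block contains both $i$ and $j$, then $\pm e_i\in P_\xi$. So $P_\xi=L_\xi$ when all pairs are covered. If no block contains both $i$ and $j$, then $x_j-x_i^4$ is a counterexample. ■

Finally we return to the quasi-Hessian. Write $f_i=\partial f/\partial x_i$. Where $f_j(x)\ne0$, the coordinate basis with distinguished vector $e_j$ is admissible in the sense of [13]. By formula (4.1) there, the associated quasi-Hessian $Q^{(j)}(x)$ has the entries

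$$t_i^\top\nabla^2f(x)\,t_l,\qquad\text{where}\quad t_i=e_i-\frac{f_i(x)}{f_j(x)}\,e_j,\quad i,l\ne j .$$

**Corollary 6.3.** *Let $f\in C^2(C)$ have no stationary point, and let $2\le s\le n$. Then $f$ is quasiconvex in every group of $s$ variables, the others being fixed, if and only if all principal minors of order less than $s$ of the matrices $Q^{(j)}(x)$ are nonnegative wherever these matrices are defined.*

**Proof.** Let $j\in J$ and $f_j(x)\ne0$. The principal submatrix of $Q^{(j)}(x)$ indexed by $J\setminus\{j\}$ represents the Hessian on the tangent vectors supported in $J$. This proves necessity.

For sufficiency, by Corollary 6.2 it is enough to verify $(K_q)$ for $q$ supported in a set $J$ of $s$ indices. Suppose that $\partial_qf(x)=0$ and $\partial_q^2f(x)<0$. By the hypothesis on the minors, $f_i(x)=0$ for all $i\in J$. The same holds at all nearby points of the $C^1$ hypersurface $\{\partial_qf=0\}$ of $x+\mathbb R^J$.

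Differentiating along this hypersurface, we see that the $J\times J$ block of $\nabla^2f(x)$ has rank one. It is negative on $q$, so $f_{ii}(x)<0$ for some $i\in J$. Choose $j$ with $f_j(x)\ne0$. Since $f_i(x)=0$, the number $f_{ii}(x)$ is a diagonal entry of $Q^{(j)}(x)$, a contradiction. ■

**Remark 6.4.** For $s=n$ this is the known criterion of [6, 7, 13]. For $s<n$ it cannot be obtained by applying that criterion to the restrictions of $f$, because a restriction may have stationary points about which nothing is assumed.

## References

[1] E. N. Barron, R. Goebel and R. R. Jensen, Quasiconvex functions and nonlinear PDEs, *Trans. Amer. Math. Soc.*, **365** (2013), 4229–4255.

[2] S. M. Bates and A. Norton, On sets of critical values in the real line, *Duke Math. J.*, **83** (1996), 399–413.

[3] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, **67** (1988), 5–42.

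[4] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier*, **19** (1969), 277–304.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] J.-P. Crouzeix, A second order condition for quasiconvexity, *Mathematical Programming*, **18** (1980), 349–352.

[7] J.-P. Crouzeix and J. A. Ferland, Criteria for quasiconvexity and pseudoconvexity: relationships and comparisons, *Mathematical Programming*, **23** (1982), 193–205.

[8] J.-P. Crouzeix and J. A. Ferland, Criteria for differentiable generalized monotone maps, *Mathematical Programming*, **75** (1996), 399–406.

[9] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[10] P. Hintz and G. Uhlmann, Reconstruction of Lorentzian manifolds from boundary light observation sets, *Int. Math. Res. Not.* (2019), 6949–6987.

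[11] D. W. Katzner, *Static Demand Theory*, Macmillan, New York, 1970.

[12] P. D. Khanh and V. T. Phat, Second-order characterizations of quasiconvexity and pseudoconvexity for differentiable functions with Lipschitzian derivatives, *Optimization Letters*, **14** (2020), 2413–2427.

[13] S. Komlósi, On pseudoconvex functions, *Acta Sci. Math. (Szeged)*, **57** (1993), 569–586.

[14] O. L. Mangasarian, Pseudo-convex functions, *SIAM Journal on Control*, **3** (1965), 281–290.
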